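\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{When regularity is necessary:\\ convergence of alternating projections under renorming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove converses to the classical convergence theorems for alternating projections.
Call an equivalent norm admissible if it is uniformly convex and uniformly smooth.
For two closed convex sets with nonempty compact intersection in a Hilbert space, alternating projections approach the intersection in every admissible norm if and only if the pair is boundedly regular.
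Without regularity, convergence fails in admissible norms arbitrarily close to the Hilbert one.
For a bounded intersection the equivalence can fail, but it is restored by passing to the Cartesian squares of the sets.
For two closed subspaces of a super-reflexive space, either the sum is closed and convergence is linear in every admissible norm, or the iterates are unbounded for a generic choice of admissible norm and initial point.
\end{abstract}

\section{Introduction}

This article is concerned with the \emph{feasibility problem} of finding a common point of two sets.
Convergence theorems for alternating projections usually assume that the sets meet in a regular way.
We ask when such an assumption is necessary.

Throughout, $A$ and $B$ are closed convex subsets of a real Banach space $X$, and $C:=A\cap B\ne\emptyset$.
A norm on $X$ is called \emph{admissible} if it is equivalent to the given one, uniformly convex and uniformly smooth.
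In such a norm, every point $x$ has exactly one nearest point $P_S(x)$ in every nonempty closed convex set $S$.

\begin{definition}[Alternating projections]\label{AP}
Given an admissible norm, the sequence of alternating projections for $\{A,B\}$ with initial point $x_0\in A$ is defined by
\[
x_{2n+1}=P_B(x_{2n}),\qquad x_{2n+2}=P_A(x_{2n+1})\qquad(n=0,1,\ldots).
\]
\end{definition}

In a Hilbert norm, this sequence converges strongly if $A$ and $B$ are subspaces (von Neumann \cite{vN}) and weakly in general (Bregman \cite{Bre}).
Hundal \cite{Hun} constructed a hyperplane and a cone for which strong convergence fails.
The standard condition excluding this is \emph{bounded regularity}: points of a bounded set which are close to both $A$ and $B$ must be close to $C$; see Definition~\ref{reg}.

\begin{theorem}[Bauschke and Borwein \cite{BB}]\label{BBT}
Let $X$ be a Hilbert space and $\{A,B\}$ be boundedly regular.
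Then alternating projections in the Hilbert norm converge strongly to a point of $C$.
\end{theorem}

Quantitative regularity properties give local linear convergence, even for nonconvex sets; see Lewis, Luke and Malick \cite{LLM}, Drusvyatskiy, Ioffe and Lewis \cite{DIL}, and Noll and Rondepierre \cite{NR}.
Kruger and Thao \cite{KT} compared these properties and proved that, in a Hilbert space, linear convergence survives when the projections are computed inexactly.

Our starting point is a feature of \cite{KT}.
The basic regularity property is defined there in an arbitrary normed space and does not change when the norm is replaced by an equivalent one.
The same is true of bounded regularity.
The algorithm, in contrast, depends on the norm, and changing the norm slightly is a very rigid kind of inexactness.
This suggests comparing regularity with convergence in \emph{all} admissible norms.

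Some converse results are known.
Luke, Teboulle and Thao \cite{LTT} showed that, for convex sets in a Euclidean space, a linear error bound is necessary for linear convergence with a uniform rate.
For convergence itself, the converse of Theorem~\ref{BBT} is false: two subspaces with nonclosed sum are not boundedly regular, yet von Neumann's theorem applies to them.
The work closest to ours is that of Battistoni, Daniilidis, De Bernardi and Miglierina \cite{BDDM}.
Completing \cite{DM}, they proved that regularity is necessary for convergence if $A$ and $B$ may be replaced \emph{at every iteration} by other sets, which tend to $A$ and $B$ in the Attouch--Wets sense.
In the present article the sets do not move, the projections are exact, and one norm is used for all iterations.

Outside Hilbert spaces, the theory has dealt mostly with subspaces and with the iterates of $(I-P_A)(I-P_B)$, which describe the steps of the sequence in Definition~\ref{AP}.
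After the finite dimensional results of Stiles \cite{Sti}, Deutsch \cite{Deu} proved that these iterates converge in every admissible norm if $A+B$ is closed, and asked whether closedness is needed; see also Pinkus \cite{Pin} and Bargetz and Medjic \cite{BM}.
We answer the corresponding question for the sequence $\{x_n\}$ itself, for each individual pair of subspaces.

Our main result, Theorem~\ref{T1}, concerns a Hilbert space and a compact intersection $C$.
It states that $d(x_n,C)\to0$ for all admissible norms and initial points if and only if $\{A,B\}$ is boundedly regular.
Moreover, \emph{every} such pair which is not boundedly regular becomes a counterexample to strong convergence after an arbitrarily small change of the norm.
Compactness cannot be weakened to boundedness (Example~\ref{spikes}), but for bounded $C$ regularity is characterized in the same way through the pair $\{A\times A,B\times B\}$ (Theorem~\ref{T2}).
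For closed subspaces of a super-reflexive space, Theorem~\ref{T3} gives linear convergence in every admissible norm if the sum is closed, and generic unboundedness if it is not.
In these theorems the sufficiency of regularity is elementary and in the spirit of \cite{BB,Deu}; the new part is the necessity.

Section~\ref{S2} contains the regularity properties, the proof of their sufficiency, and a geometric consequence of their failure.
In Section~\ref{S3} we construct the norms.

We write $d(x,S)$ for the distance from $x$ to $S$, and $N_S(x)$ for the normal cone to a convex set $S$ at $x\in S$.
The pairing between $X^*$ and $X$ is $\ang{\cdot,\cdot}$.
A Hilbert space is identified with its dual, and its own norm is written $|\cdot|$.
The \emph{modulus of convexity} of a norm $\|\cdot\|$ is the nondecreasing function
\[
\omega(t):=\inf\{1-\|x+y\|/2\mid \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge t\}\qquad(0\le t\le2),
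\]
and $\omega_*$ is that of the dual norm.
An equivalent norm is admissible exactly when $\omega$ and $\omega_*$ are positive on $(0,2]$; see \cite[Section~1.e]{LT}.

\section{Bounded regularity and related properties}\label{S2}

\subsection{Bounded regularity}

The infeasibility of a point is measured by
\[
\Delta(x):=\max\{d(x,A),d(x,B)\}.
\]
This function is convex and continuous, and it vanishes exactly on $C$.
Hence the weak limit of a sequence along which $\Delta$ tends to $0$ belongs to $C$.

\begin{definition}[\cite{BB}]\label{reg}
The pair $\{A,B\}$ is \emph{boundedly regular} if $d(z_k,C)\to0$ for every bounded sequence $\{z_k\}$ with $\Delta(z_k)\to0$.
\end{definition}

We need two standard facts; cf.\ \cite{BB}.

\begin{proposition}\label{basic}
\begin{enumerate}
\item[(i)] If $C$ is bounded and $\{A,B\}$ is boundedly regular, then the sublevel sets of $\Delta$ are bounded.
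\item[(ii)] Let $A$ and $B$ be subspaces.
If $A+B$ is closed, there is a $\kappa\ge1$ such that $d(x,C)\le\kappa\Delta(x)$ for all $x\in A\cup B$.
If it is not, there are $a_k\in A$ and $b_k\in B$ with
\begin{equation}\label{akbk}
\|a_k\|\le2,\qquad d(a_k,C)=1,\qquad\|a_k-b_k\|\to0.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On a large sphere centred at a point of $C$, the function $\Delta$ has a positive lower bound.
By convexity, it grows at least linearly outside this sphere.

(ii) The natural operator $A/C\to X/B$ is injective and has range $(A+B)/B$.
By the open mapping theorem, it is bounded below if and only if $A+B$ is closed.
The roles of $A$ and $B$ can be exchanged.
\end{proof}

\subsection{Admissible norms}

The equivalent norms on $X$ form a complete metric space, the distance between $\|\cdot\|$ and $\|\cdot\|'$ being $\sup_{x\ne0}|\log(\|x\|/\|x\|')|$.
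Let $\mathcal N$ be the subset of admissible norms.
The next fact is known; cf.\ \cite{FZZ}.

\begin{lemma}\label{dense}
If $X$ is super-reflexive, then $\mathcal N$ is a dense $G_\de$ subset of the space of equivalent norms.
\end{lemma}

\begin{proof}
For each $k$, the norms with $\omega(t)>0$ for some $t<1/k$ form an open set.
So the uniformly convex norms form a $G_\de$ set.
It contains some norm $\|\cdot\|_0$ by Enflo's theorem \cite{Enf}.
It is dense, since it then contains $(\|\cdot\|^2+s\|\cdot\|_0^2)^{1/2}$ for every equivalent norm $\|\cdot\|$ and $s>0$.
The same argument in $X^*$ deals with uniform smoothness, and Baire's theorem completes the proof.
\end{proof}

The following notation accompanies every sequence of alternating projections in an admissible norm $\|\cdot\|$.
Put $S_n:=A$ for even $n$ and $S_n:=B$ for odd $n$.
For $n\ge1$, let
\[
d_n:=\|x_{n-1}-x_n\|.
\]
These numbers are nonincreasing.
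Let $u_n$ be the unique functional of norm one with $\ang{u_n,x_{n-1}-x_n}=d_n$ if $d_n>0$, and let $u_n:=0$ otherwise.
The optimality condition for the projection reads $u_n\in N_{S_n}(x_n)$.
As $x_{n-1}\in S_{n+1}$ and $C\subset S_n\cap S_{n+1}$, it gives
\begin{gather}\label{e1}
d_{n+1}\le-\ang{u_{n+1},x_{n-1}-x_n},\\
\label{e2}
d_{n+1}\le\ang{u_n+u_{n+1},x_n-c}\qquad(c\in C).
\end{gather}

\begin{lemma}[Stability of finitely many steps]\label{stab}
Let $\{x_n\}$ be a sequence of alternating projections in an admissible norm $\|\cdot\|$, with $d_1\le R$.
For any $l\in\N$ and $\rho>0$ there is a $\beta>0$ with the following property.
If $\{x_n'\}$ is a sequence of alternating projections in an admissible norm $\|\cdot\|'$, and
\[
(1-\beta)\|\cdot\|\le\|\cdot\|'\le(1+\beta)\|\cdot\|,\qquad\|x_0'-x_0\|\le\beta,
\]
then $\|x_l'-x_l\|\le\rho$.
The number $\beta$ depends only on $l$, $\rho$, $R$ and a positive minorant of $\omega$ on $(0,2]$.
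\end{lemma}

\begin{proof}
Suppose $\|x'_{n-1}-x_{n-1}\|\le t$, where $t>0$.
Then
\[
\|x_{n-1}-x_n'\|\le D:=t+\frac{1+\beta}{1-\beta}(d_n+t).
\]
Here $D\ge d_n$, and $D-d_n\to0$ as $t,\beta\to0$, uniformly in $d_n\le R$.
Let $w:=\|x_n'-x_n\|\le2D$.
The midpoint of $x_n$ and $x_n'$ lies in $S_n$, so $d_n\le D(1-\omega(w/D))$.
Once $D\le R+1$, this yields $\frac w2\,\omega\bigl(\frac w{R+1}\bigr)\le D-d_n$.
Thus $w\to0$ as $t,\beta\to0$, with the stated uniformity.
Apply this $l$ times.
\end{proof}

\subsection{Convergence under regularity}

In this subsection, distances are measured in the admissible norm used for projecting.

\begin{lemma}[Step decrease]\label{decr}
If $n\ge1$ and $d_{n+1}>0$, then
\[
d_{n+1}\le\left(1-2\omega_*\Bigl(\frac{d_{n+1}}{d(x_n,C)}\Bigr)\right)d_n<d_n.
\]
\end{lemma}

\begin{proof}
By \eqref{e2}, the distance between the unit functionals $u_n$ and $-u_{n+1}$ is at least $t:=d_{n+1}/d(x_n,C)$.
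By \eqref{e1},
\[
d_n+d_{n+1}\le\ang{u_n-u_{n+1},x_{n-1}-x_n}\le2(1-\omega_*(t))d_n.\qedhere
\]
\end{proof}

\begin{proposition}\label{suff}
Let $\{x_n\}$ be a sequence of alternating projections in an admissible norm.
\begin{enumerate}
\item[(i)] If $\{x_n\}$ is bounded, then $d_n\to0$.
\item[(ii)] If $C$ is bounded and $\{A,B\}$ is boundedly regular, then $d(x_n,C)\to0$.
\item[(iii)] If $A$ and $B$ are subspaces with closed sum, then $\{x_n\}$ converges $R$-linearly to a point of $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\{x_n\}$ is bounded and $\inf d_n>0$, Lemma~\ref{decr} gives $d_{n+1}\le qd_n$ for some $q<1$ and all $n$, a contradiction.
This proves (i).
Next, $\Delta(x_n)=d_{n+1}\le d_1$.
In case (ii) the sequence is therefore bounded by Proposition~\ref{basic}(i), so $\Delta(x_n)\to0$ and $d(x_n,C)\to0$.
In case (iii), $d(x_n,C)\le\kappa d_{n+1}$, and Lemma~\ref{decr} shows that $d_n$ decreases geometrically.
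\end{proof}

Assertion (ii) cannot be reversed without a further assumption.
The almost feasible points far from $C$ may lie in pieces between which the method is unable to travel.

\begin{example}[Convergence in every admissible norm without regularity]\label{spikes}
Let $X=\ell_2\times\R$, let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell_2$, and put $B:=\ell_2\times\{0\}$ and
\[
A:=\Bigl\{\Bigl(t_0u+1.1\sum_{k\ge1}t_ke_k,\ \sum_{k\ge1}\frac{t_k}k\Bigr)\Bigm| |u|\le1,\ t_k\ge0,\ \sum_{k\ge0}t_k=1\Bigr\}.
\]
The set $A$ is bounded and convex.
It is closed: pass to a weak limit in $u$ and to a limit in each $t_k$, add the lost mass to $t_0$, and rescale $u$.
We have $C=\{(u,0)\mid|u|\le1\}$.
The points $(1.1e_k,1/k)$ show that $\{A,B\}$ is not boundedly regular.

For $(w,h)\in A$, put $\mu(w):=\sup_k\ang{w,e_k}$.
Then $|w|\le1.1$ and
\begin{equation}\label{sp}
|w|^2\le t_0|w|+1.1\sum_{k\ge1}t_k\ang{w,e_k}.
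\end{equation}
If $\mu(w)\le0.9$, this gives $|w|\le1$, so $(w,h)$ has the same Hilbert distance to $B$ and to $C$.

Take any admissible norm and any sequence of alternating projections, and write $x_n=(w_n,h_n)$.
By Proposition~\ref{suff}(i), $d_n\to0$, and hence $h_n\to0$.
By Lemma~\ref{decr}, there is a $q<1$ such that $d_{n+2}\le qd_n$ whenever $n\ge2$ is even and $\mu(w_n)\le0.9$.
Suppose $\mu(w_n)\le0.85$ for infinitely many even $n$, and take such an $n$ with $d_n$ small enough.
By induction, the later steps have total length at most $2d_n/(1-q)$ and $\mu$ stays below $0.9$.
The sequence then converges to a point of $C$.

Otherwise, for all large even $n$, one coordinate of $w_n$ exceeds $0.85$ and the others are less than $0.7$.
Since $d_n\to0$, the index $k$ of this coordinate is eventually constant.
Now \eqref{sp} gives $|w_n|^2\le|w_n|+1.21\,kh_n$, so $\limsup|w_n|\le1$.
In both cases $d(x_n,C)\to0$.
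\hfill$\triangle$
\end{example}

\subsection{Escape regions}\label{SSesc}

Here and in Subsection~\ref{SSH}, $X$ is a Hilbert space, and $d(\cdot,\cdot)$ and $\Delta$ refer to its norm $|\cdot|$.
The next definition describes a set inside which one can keep moving, along thin tubes, to points which are ever closer to being feasible.

\begin{definition}\label{esc}
A bounded set $\Omega\subset X$ is an \emph{escape region} for $\{A,B\}$ if there are $E\subset\Omega$ and $\eta>0$ with the following properties.
\begin{enumerate}
\item[(a)] $\inf\{\Delta(x)\mid x\in E\cap A\}=0$.
\item[(b)] For every $p\in E$ there is a $\gamma>0$ for which one can find points $z$, with $\Delta(z)$ arbitrarily small, such that the tube
\[
U(p,z):=\{z+s(p-z)+y\mid|s|\le2,\ |y|\le\eta\}
\]
lies in $\Omega$, and every $x\in U(p,z)$ with $\Delta(x)\le\gamma$ lies in $E$.
\end{enumerate}
\end{definition}

The property is preserved under translations and dilations of the whole configuration, and $\eta$ can be decreased.
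Taking $s=1$, we see that $\Omega$ contains the closed ball of radius $\eta$ about each point of $E$.

If $\{A,B\}$ is not boundedly regular, then projecting on $A$ a sequence violating Definition~\ref{reg} and passing to a subsequence, we obtain
\begin{equation}\label{irr}
\text{a bounded sequence $\{z_k\}\subset A$ with $\Delta(z_k)\to0$ and $\inf\nolimits_kd(z_k,C)>0$.}
\end{equation}

\begin{proposition}\label{esc1}
Suppose $C$ is compact and $\{A,B\}$ is not boundedly regular.
Then there is an $\bar x\in C$ every neighbourhood of which contains an escape region at a positive distance from $C$.
\end{proposition}

\begin{proof}
We may assume that the sequence \eqref{irr} converges weakly to some $\bar x\in C$, and that $\bar x=0$.
Let $0<r\le\inf_k|z_k|$ be as small as we wish, replace $z_k$ by $rz_k/|z_k|$, and dilate by $1/r$.
By convexity, we now have unit vectors $z_k\in A$ which tend weakly to $0$ and satisfy $\Delta(z_k)\to0$.
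As $C$ is compact, after dropping finitely many terms we have
\begin{equation}\label{orth}
|\ang{z_k,c}|\le0.01\qquad\text{for all $k$ and all $c\in C$.}
\end{equation}
It suffices to show that $\Omega:=\{x\mid|x|\le5,\ d(x,C)\ge0.4\}$ is an escape region.
Put $\eta:=0.01$ and $E:=\{p\mid|p-z_k|\le0.1\text{ for some }k\}$.
Property (a) is clear, and the inclusion $E\subset\Omega$ will follow from (b).

Let $|p-z_k|\le0.1$.
By weak compactness and \eqref{orth}, there is a $\gamma>0$ such that $|\ang{x,z_k}|\le0.02$ whenever $|x|\le5$ and $\Delta(x)\le\gamma$.
Take $z:=z_i$ with any $i$ so large that $|\ang{z,z_k}|\le0.01$.
Then $|z\pm z_k|\le1.43$ and $|p-z|\le1.53$.

Let $x=z+s(p-z)+y\in U(p,z)$.
Clearly $|x|\le5$.
Since $z_k-z$ is orthogonal to $z+z_k$, for $c\in C$ we get
\[
\ang{x-c,z+z_k}\ge0.99-(0.2+0.01)\cdot1.43-0.02>0.4\cdot1.43.
\]
Hence $x\in\Omega$.
Suppose also $\Delta(x)\le\gamma$.
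Pairing $x$ with $z_k$ and using $\ang{p-z,z_k}\ge0.89$, we get $0.89|s|\le0.04$.
So $|x-z|\le1.53|s|+0.01<0.1$, and $x\in E$.
\end{proof}

Without compactness, two copies of the problem can be used: one of them stays away from $C$ while the other one crosses it.

\begin{proposition}\label{esc2}
Suppose $C$ is bounded and $\{A,B\}$ is not boundedly regular.
Then the pair $\{A\times A,B\times B\}$ in the Hilbert space $X\times X$ has an escape region at a positive distance from $C\times C$.
\end{proposition}

\begin{proof}
After a dilation, the sequence \eqref{irr} satisfies $d(z_k,C)\ge1$.
Choose $M\ge1$ such that $|a-z_k|\le M$ for all $k$ whenever $d(a,C)\le1$.
Put $\eta:=1/(24M)$ and $R:=\sup_k|z_k|+2M+1$.
Let $E$ consist of the pairs $(a,b)$ and $(b,a)$ with
\[
d(a,C)\le1,\qquad d(b,C)\ge1/2,\qquad|b|\le R.
\]
The pairs $(c,z_k)$ with $c\in C$ give property (a).

For $p=(a,b)$ as above, let $\bar b$ be the nearest point to $b$ in $C$, and use the points $z=(z_k,\bar b)$, whose infeasibility tends to $0$.
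Treat the pairs $(b,a)$ symmetrically.
Let $\Omega$ be the union of all the resulting tubes.
It is bounded and contains $E$.
A point $(x',x'')\in U(p,z)$ satisfies $|x'-a(s)|\le\eta$ and $|x''-b(s)|\le\eta$ for some $s\in[-2,2]$, where
\[
a(s):=z_k+s(a-z_k),\qquad b(s):=\bar b+s(b-\bar b).
\]
The function $f(s):=d(a(s),C)$ is convex and $M$-Lipschitz, and $f(0)\ge1\ge f(1)$.
If $s\le6\eta$, it follows that $f(s)\ge3/4$ and $d(x',C)\ge1/2$.
If $s>6\eta$, then $d(b(s),C)=s\,d(b,C)>3\eta$ and $d(x'',C)\ge2\eta$.
So the distance from $\Omega$ to $C\times C$ is at least $2\eta$.

Finally, there is a $\gamma>0$, depending only on $b$, such that the conditions $|s|\le2$, $|x''-b(s)|\le\eta$ and $\Delta(x'')\le\gamma$ imply $d(b(s),C)\le2\eta$.
Indeed, otherwise a limit in $s$ and a weak limit in $x''$ would give an $s$ with $2\eta\le d(b(s),C)\le\eta$.
If a point $(x',x'')$ of the tube has infeasibility at most $\gamma$, then $\Delta(x'')\le\gamma$.
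Hence $s\le6\eta$, $d(x',C)\ge1/2$ and $d(x'',C)\le3\eta\le1$.
Since also $|x'|\le R$, this point lies in $E$.
\end{proof}

\section{Necessity of regularity for convergence}\label{S3}

\subsection{Convex sets in a Hilbert space}\label{SSH}

We are going to show that every escape region contains a whole sequence of alternating projections in a norm close to $|\cdot|$.
The idea is as follows.
If $p$ and $z$ are almost feasible, most of the normals met by the method are almost orthogonal to $z-p$.
On such normals, a small perturbation of the norm can imitate an ellipsoid which is very long in the direction $z-p$.
The classical Fej\'er inequality for this ellipsoid then keeps the iterates in the tube $U(p,z)$.
The main work is to pass from one tube to the next infinitely often with a single norm.

Fix $\eps\in(0,1/10]$.
A \emph{system} is a finite or infinite sequence of \emph{terms} $(v_i,K_i,\de_i)$, $i=1,2,\ldots$, with $v_i\in X$, $|v_i|\le1$, $K_i\ge1$, $\de_i>0$ and $\sum_i\de_i\le\eps$.
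Its \emph{tails} are $\beta_j:=\sum_{i>j}\de_i$.
Let $h_i$ be the even convex function on $\R$ with
\[
h_i(0)=0,\qquad h_i'(t)=\max\{-\de_i,\min\{K_it,\de_i\}\}.
\]
The \emph{norm of the system} is defined by
\[
\Psi(u):=\tfrac12|u|^2+\sum_ih_i(\ang{u,v_i}),\qquad
D:=\{u\mid\Psi(u)\le\tfrac12\},\qquad
\|x\|:=\max_{u\in D}\ang{u,x}.
\]

\begin{lemma}\label{norm}
\begin{enumerate}
\item[(i)] The norm of a system is admissible, and $(1-\eps)|\cdot|\le\|\cdot\|\le|\cdot|$.
\item[(ii)] Let $x\ne0$, $u\in D$ and $\ang{u,x}=\|x\|$.
Then $1-\eps\le|u|\le1$ and $x=\la\nabla\Psi(u)$, where $\frac45\la\le\|x\|\le\frac54\la$.
Moreover,
\begin{equation}\label{sc}
\|x\|-\ang{u',x}\ge\tfrac\la2|u-u'|^2\qquad(u'\in D).
\end{equation}
\item[(iii)] Let $\|\cdot\|_{(j)}$ be the norm of the system formed by the first $j$ terms.
Then $(1-2\beta_j)\|\cdot\|_{(j)}\le\|\cdot\|\le\|\cdot\|_{(j)}$.
The modulus of convexity of $\|\cdot\|_{(j)}$ has a positive minorant depending only on $K_1,\ldots,K_j$.
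\end{enumerate}
\end{lemma}

\begin{proof}
Since $\frac12|u|^2\le\Psi(u)\le\frac12|u|^2+\eps|u|$, the symmetric closed convex set $D$ lies between the balls of radii $1-\eps$ and $1$.
This gives the estimates in (i).
The gradient
\[
\nabla\Psi(u)=u+\sum_ih_i'(\ang{u,v_i})v_i
\]
is uniformly continuous, being a uniform limit of Lipschitz maps, and it satisfies $|\nabla\Psi(u)-u|\le\eps$.
On the boundary of $D$ we have $0.81\le|u|^2\le\ang{u,\nabla\Psi(u)}\le1.1$.

In (ii), $u$ lies on this boundary, and the multiplier rule gives $x=\la\nabla\Psi(u)$ with $\la>0$.
Then $\|x\|=\la\ang{u,\nabla\Psi(u)}$, which gives the bounds on $\|x\|$.
Inequality \eqref{sc} follows from strong convexity:
\[
0\ge\Psi(u')-\Psi(u)\ge\ang{\nabla\Psi(u),u'-u}+\tfrac12|u-u'|^2.
\]

If $\|x\|=\|x'\|=1$ and $u,u'$ are the corresponding maximizers, then adding two instances of \eqref{sc} gives $|u-u'|\le\frac54|x-x'|$.
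So the norm has a Lipschitz gradient on its unit sphere and is uniformly smooth.
The dual norm is the gauge of $D$.
Its gradient on the boundary of $D$ is $\nabla\Psi(u)/\ang{u,\nabla\Psi(u)}$, which is uniformly continuous.
By the duality between the moduli of smoothness and convexity \cite[Proposition~1.e.2]{LT}, $\|\cdot\|$ is uniformly convex, and its modulus has a positive minorant determined by the modulus of continuity of $\nabla\Psi$.
For a system of $j$ terms, $\nabla\Psi$ is Lipschitz with constant $1+K_1+\dots+K_j$.

Finally, let $D_j\supset D$ correspond to the first $j$ terms.
If $u\in D_j$, then $\Psi((1-2\beta_j)u)\le(1-2\beta_j)(\frac12+\beta_j)\le\frac12$.
So $(1-2\beta_j)D_j\subset D$.
\end{proof}

Now suppose that
\begin{equation}\label{normal}
0\in C,\qquad\Omega\subset\{x\mid|x|\le1/2\},\qquad x_0\in A\cap\Omega.
\end{equation}
Each system generates a sequence $\{x_n\}$ of alternating projections from $x_0$ in its norm.
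Let $T$ be the first $n$ with $x_n\notin\Omega$, or $T:=\infty$ if there is none.
The notation $d_n$, $u_n$ refers to the norm of the system.
By Lemma~\ref{norm}(ii),
\[
x_{n-1}-x_n=\la_n\nabla\Psi(u_n),\qquad u_n\in D\cap N_{S_n}(x_n),\qquad\tfrac45\la_n\le d_n\le\tfrac54\la_n,
\]
where $\la_n:=0$ if $d_n=0$.

A term $(v,K,\de)$ is called \emph{adapted} if $v=p-z$ for some $p,z\in\Omega$ with $\Delta(p)+\Delta(z)\le\de/(2K)$.
For $j\ge0$, put
\[
Q_ju:=u+\sum_{i\le j}K_i\ang{u,v_i}v_i,\qquad
\Lambda_j:=1+\sum_{i\le j}K_i,\qquad
L_j:=4\sum_{i\le j}\frac{K_i^2}{\de_i}.
\]
The formula $|x|_j:=\ang{Q_j^{-1}x,x}^{1/2}$ defines a Hilbert norm with $|x|_j\le|x|\le\sqrt{\Lambda_j}\,|x|_j$.

\begin{lemma}[Comparison with a Hilbert norm]\label{comp}
Assume \eqref{normal}, and let the first $j$ terms of a system be adapted.
Put $e_n:=x_{n-1}-x_n-\la_nQ_ju_n$.
Then, for every integer $n$ with $1\le n\le T$, the point $x_n$ is the $|\cdot|_j$-projection of $x_{n-1}-e_n$ on $S_n$, and
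\begin{gather}
\label{rate}
d_n\le1/\sqrt n,\\
\label{err}
|e_n|\le L_j(d_n-d_{n+1})+\beta_j\la_n,\\
\label{sum}
\sum_{k=m+1}^n|e_k|\le L_jd_{m+1}+3\beta_j\sqrt n\qquad(0\le m\le n),\\
\label{fej}
|x_n-z|_j^2\le\bigl(|x_{n-1}-z|_j+|e_n|\bigr)^2-\tfrac45\la_n^2+2\la_n\Delta(z)\qquad(z\in X).
\end{gather}
\end{lemma}

\begin{proof}
The first assertion holds because $Q_j^{-1}(x_{n-1}-e_n-x_n)=\la_nu_n\in N_{S_n}(x_n)$.
Since $|u_n|\le1$, normality also gives
\begin{equation}\label{up}
\ang{u_n,z-x_n}\le\Delta(z)\qquad(z\in X,\ n\ge1).
\end{equation}
Inequality \eqref{fej} now follows from the identity
\[
|x_{n-1}-e_n-z|_j^2=|x_n-z|_j^2+2\la_n\ang{u_n,x_n-z}+\la_n^2\ang{Q_ju_n,u_n},
\]
because $\ang{Q_ju_n,u_n}\ge|u_n|^2\ge4/5$ when $\la_n>0$.

Put $\xi_n:=|u_n+u_{n+1}|$.
By \eqref{e1} and by \eqref{sc} with $u'=-u_{n+1}$,
\begin{equation}\label{xi}
d_n-d_{n+1}\ge\tfrac12\la_n\xi_n^2.
\end{equation}
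For $n<T$, \eqref{e2} with $c=0$ gives $\xi_n\ge2d_{n+1}$, so $d_n-d_{n+1}\ge d_nd_{n+1}^2$.
If $d_{n+1}>0$, this implies $d_{n+1}^{-2}-d_n^{-2}\ge1$.
As $d_1\le\|x_0\|\le1/2$, we obtain \eqref{rate}.

For $1\le n\le T$ we have $|x_n|\le|x_{n-1}|+d_1/(1-\eps)\le3/2$.
So $|z-x_n|\le2$ for $z\in\Omega$.
By \eqref{up} with $n+1$ in place of $n$, $\ang{u_{n+1},z-x_n}\le\Delta(z)-d_{n+1}$.
Hence
\[
-\Delta(z)-2\xi_n\le\ang{u_n,z-x_n}\le\Delta(z)\qquad(z\in\Omega).
\]
For $i\le j$ and $t:=\ang{u_n,v_i}$, it follows that $|t|\le\de_i/(2K_i)+2\xi_n$.
Therefore
\[
|h_i'(t)-K_it|=\max\{K_i|t|-\de_i,0\}\le\max\{2K_i\xi_n-\de_i/2,0\}\le2K_i^2\xi_n^2/\de_i.
\]
Since $e_n=\la_n(\nabla\Psi(u_n)-Q_ju_n)$, this and \eqref{xi} give \eqref{err}.
Finally, $\sum_{k\le n}\la_k\le3\sqrt n$ by \eqref{rate}, and \eqref{sum} follows.
\end{proof}

\begin{proposition}\label{main}
Let $\Omega$ be an escape region for $\{A,B\}$.
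For every $\eps\in(0,1/10]$ there is a system in whose norm some sequence of alternating projections stays in $\Omega$ forever.
\end{proposition}

\begin{proof}
Let $E$ and $\eta$ be as in Definition~\ref{esc}.
We may assume that $0\in C$, that $|x|\le1/2$ on $\Omega$, and that $\eta\le1$.
Define the numbers $K_j$ once and for all by
\[
K_j:=4\Lambda_{j-1}/\eta^2\qquad(j\ge1).
\]
We choose $x_0$ and the remaining data by induction.
At the start of stage $j\ge1$, we have $j-1$ adapted terms, a number $\de_j>0$, an integer $m_j\ge j-1$, and a point $p_j\in E$ with $\Delta(p_j)\le\de_j/(4K_j)$.
In particular, $L_j$ is already determined.
These data have the following property.
\begin{enumerate}
\item[$(H_j)$]
For every system which begins with the chosen $j-1$ terms and satisfies $\beta_{j-1}\le2\de_j$, there is an $m<T$ with $j-1\le m\le m_j$ and
\[
|x_m-p_j|+L_jd_{m+1}\le\frac1{2\sqrt{K_j}}.
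\]
\end{enumerate}
To begin, put $\de_1:=\eps/2$ and $m_1:=0$, and take $x_0=p_1\in E\cap A$ with $\Delta(x_0)$ small enough.
Then $(H_1)$ holds with $m=0$, because $d_1\le\Delta(x_0)$.

\emph{Step 1: choice of the $j$th term.}
Put
\[
\rho:=K_{j+1}^{-5/2}/400,\qquad\alpha:=\rho/6.
\]
Let $\gamma$ correspond to $p_j$ in Definition~\ref{esc}(b), and take an integer $l\ge1$ with $L_j\le\rho\sqrt l$.
By Lemmas~\ref{stab} and \ref{norm}(iii), there is a $\beta>0$, \emph{independent of $v_j$}, such that appending terms with $\beta_j\le\beta$ to the first $j$ terms moves $x_l$ by at most $\rho$ in the norm $|\cdot|$.
Choose integers $N'\ge N>\max\{l,m_j\}$ with
\begin{equation}\label{NN}
\frac{2\alpha}{\sqrt N}\le\min\{\beta,\de_j,\gamma\},\qquad
(\alpha\rho)^2\sum_{n=N}^{N'}\frac1n\ge2.
\end{equation}
Only now do we choose a point $z$ as in Definition~\ref{esc}(b), requiring
\[
\Delta(z)\le\min\{\de_j/(4K_j),\ \rho/N'\}.
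\]
Put $v_j:=p_j-z$.
The term $(v_j,K_j,\de_j)$ is adapted.
All systems considered in Steps 2--5 begin with the $j$ terms now chosen.

\emph{Step 2: confinement to the tube.}
We claim that
\begin{equation}\label{tube}
N\le n\le N'\ \text{ and }\ \beta_j\le2\alpha/\sqrt n
\quad\Longrightarrow\quad
T>n\ \text{ and }\ x_n\in U(p_j,z).
\end{equation}
Here $\beta_{j-1}\le2\de_j$ by \eqref{NN}, so $(H_j)$ supplies an index $m<N$.
From $\ang{Q_ju,u}\ge K_j\ang{u,v_j}^2$ with $u=Q_j^{-1}v_j$ we get $|v_j|_j\le1/\sqrt{K_j}$.
Since $2\la\Delta(z)-\frac45\la^2\le4\Delta(z)^2$ for all $\la$, inequality \eqref{fej} implies
\[
|x_k-z|_j\le|x_{k-1}-z|_j+|e_k|+2\Delta(z)\qquad(1\le k\le T).
\]
For $m\le k\le\min\{n,T\}$, it follows from \eqref{sum} that
\begin{align*}
|x_k-z|_j&\le|v_j|_j+|x_m-p_j|+L_jd_{m+1}+3\beta_j\sqrt n+2n\Delta(z)\\
&\le\frac3{2\sqrt{K_j}}+3\rho\le\frac2{\sqrt{K_j}}.
\end{align*}
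Put $u:=Q_j^{-1}(x_k-z)$, $y:=Q_{j-1}u$ and $s:=K_j\ang{u,v_j}$.
Then
\[
x_k-z=sv_j+y,\qquad|y|_{j-1}^2+s^2/K_j=|x_k-z|_j^2\le4/K_j.
\]
Hence $|s|\le2$ and $|y|\le2\sqrt{\Lambda_{j-1}/K_j}=\eta$, that is, $x_k\in U(p_j,z)\subset\Omega$.
In particular $k\ne T$, and \eqref{tube} follows.

\emph{Step 3: choice of $p_{j+1}$ and $\de_{j+1}$.}
Consider the system with no further terms, and denote its sequence by $\{y_k\}$.
By \eqref{tube}, it stays in $\Omega$ up to time $N'$.
With $m$ from $(H_j)$, estimate \eqref{sum} gives $\sum_{k=m+1}^{N'}|e_k|\le1/2$.
Applying \eqref{fej} to the point $0\in C$, we get
\[
\tfrac45\la_k^2\le|y_{k-1}|_j^2-|y_k|_j^2+\tfrac32|e_k|\qquad(m<k\le N').
\]
So $\sum_{k=m+1}^{N'}\la_k^2\le5/4$.
As $\Delta(y_k)\le|y_{k-1}-y_k|\le1.1\la_k$, we have $\sum_{k=N}^{N'}\Delta(y_k)^2<2$.
By \eqref{NN}, there is an $n\in[N,N']$ with $\Delta(y_n)\le\alpha\rho/\sqrt n$.
Fix this $n$ and put
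\[
p=p_{j+1}:=y_n,\qquad\de=\de_{j+1}:=\alpha/\sqrt n.
\]
Then $2\de_{j+1}\le\de_j$ and
\[
\Delta(p)\le\rho\de\le\min\{\gamma,\ \de/(4K_{j+1})\}.
\]
Since $p\in U(p_j,z)$ by \eqref{tube}, Definition~\ref{esc}(b) gives $p\in E$.

\emph{Step 4: later terms hardly move the $n$th iterate.}
To prove $(H_{j+1})$, consider any system with $\beta_j\le2\de$, and its sequence $\{x_k\}$.
By \eqref{tube}, $T>n$.
By \eqref{NN}, $\beta_j\le\beta$, so $|x_l-y_l|\le\rho$.
Projections in the Hilbert norm $|\cdot|_j$ are nonexpansive.
Applying Lemma~\ref{comp} to both sequences, we obtain
\[
|x_n-p|_j=|x_n-y_n|_j\le\rho+2L_j/\sqrt l+3\beta_j\sqrt n\le4\rho.
\]

\emph{Step 5: the iterates stay near $p$ until the steps are short.}
For the same system, put $r_k:=|x_k-p|_j+L_jd_{k+1}$.
Since $L_jd_{n+1}\le L_j/\sqrt l\le\rho$, we have $r_n\le5\rho$.
Suppose that
\[
n<k\le T,\qquad r_{k-1}\le5\rho,\qquad\la_k\ge30\rho\de.
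\]
Let $t:=|x_{k-1}-p|_j+L_j(d_k-d_{k+1})\le5\rho$.
By \eqref{err} and \eqref{fej}, and since $\de\le1/40$,
\begin{align*}
|x_k-p|_j^2&\le(t+2\de\la_k)^2-\tfrac45\la_k^2+2\rho\de\la_k\\
&\le t^2+22\rho\de\la_k-\tfrac34\la_k^2\le t^2.
\end{align*}
Thus $r_k\le r_{k-1}\le5\rho$.
Moreover, $|x_k-p|\le5\rho\sqrt{\Lambda_j}\le\eta$, so $x_k\in\Omega$ and $k<T$.

By \eqref{rate}, the inequality $\la_k\ge30\rho\de$ is impossible when $(\rho\de)^{-2}\le k\le T$.
Put $m_{j+1}:=n+\lceil(\rho\de)^{-2}\rceil$.
It follows that there is an $m<T$ with $n\le m\le m_{j+1}$, $r_m\le5\rho$ and $\la_{m+1}<30\rho\de$.
Then $d_{m+1}\le40\rho\de$, and
\begin{align*}
|x_m-p|+L_{j+1}d_{m+1}&\le\sqrt{\Lambda_j}\,r_m+4K_{j+1}^2d_{m+1}/\de\\
&\le165K_{j+1}^2\rho\le\frac1{2\sqrt{K_{j+1}}}.
\end{align*}
Also $m\ge N>m_j\ge j-1$.
This proves $(H_{j+1})$ and completes the induction.

The infinite sequence of chosen terms satisfies $\beta_{j-1}\le2\de_j$ for every $j$.
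In particular, $\sum_i\de_i\le\eps$, so it is a system.
By $(H_j)$, its exit time $T$ exceeds $j-1$ for every $j$.
Hence $T=\infty$.
\end{proof}

\begin{theorem}[Compact intersection]\label{T1}
Let $A$ and $B$ be closed convex subsets of a Hilbert space with nonempty compact intersection $C$.
The following conditions are equivalent:
\begin{enumerate}
\item[(i)] $\{A,B\}$ is boundedly regular;
\item[(ii)] in every admissible norm, every sequence of alternating projections for $\{A,B\}$ satisfies $d(x_n,C)\to0$.
\end{enumerate}
If (i) fails, there is an $\bar x\in C$ such that, for every $\eps>0$, one can find an admissible norm with $(1-\eps)|\cdot|\le\|\cdot\|\le|\cdot|$ and a sequence of alternating projections in this norm with
\[
\sup_n|x_n-\bar x|\le\eps\qquad\text{and}\qquad\inf_nd(x_n,C)>0.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{suff}(ii) shows that (i) implies (ii).
The last assertion follows from Propositions~\ref{esc1} and \ref{main} and Lemma~\ref{norm}(i).
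It shows that (ii) implies (i).
\end{proof}

\begin{theorem}[Bounded intersection]\label{T2}
Let $A$ and $B$ be closed convex subsets of a Hilbert space $X$ with nonempty bounded intersection $C$.
Then $\{A,B\}$ is boundedly regular if and only if, in every admissible norm on $X\times X$, every sequence of alternating projections for $\{A\times A,B\times B\}$ satisfies $d(x_n,C\times C)\to0$.
It is enough to require this for the admissible norms in any one neighbourhood of the Hilbert norm.
\end{theorem}

\begin{proof}
If $\{A,B\}$ is boundedly regular, so is $\{A\times A,B\times B\}$, and Proposition~\ref{suff}(ii) applies.
If it is not, apply Propositions~\ref{esc2} and \ref{main} and Lemma~\ref{norm}(i).
\end{proof}

\begin{remark}
1. Suppose the feasibility problem has a unique solution $\bar x$.
In view of Proposition~\ref{basic}(i), Theorem~\ref{T1} says that alternating projections converge strongly in every admissible norm if and only if the problem is well posed, in the sense that $\Delta(z_k)\to0$ implies $z_k\to\bar x$.
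Norms given by scalar products do not suffice for this equivalence, by von Neumann's theorem.

2. The sequence constructed in Theorem~\ref{T1} has steps of size $O(1/\sqrt n)$ by \eqref{rate}, and therefore has no strong cluster point.
The norm has a Lipschitz gradient on its unit sphere.

3. In the Hilbert norm, the same sequence satisfies
\begin{gather*}
(1-\eps)|x_{n-1}-x_n|\le d(x_{n-1},S_n),\\
d\bigl(x_{n-1}-x_n,N_{S_n}(x_n)\bigr)\le\eps\la_n\le2\eps|x_{n-1}-x_n|.
\end{gather*}
So it is a sequence of $(\tau,\sigma)$-alternating projections in the sense of \cite{KT}, with $\tau=1-\eps$ and $\sigma=2\eps$, all of whose errors come from one fixed norm.

4. The comparison with the harmonic series in Step~3 is related to the device used by Jones \cite{Jon} to prove strong convergence of projection pursuit.
Here it finds a moment at which a new term can be too weak to disturb the past iterates and still strong enough to direct the future ones.
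\end{remark}

\subsection{Subspaces of a super-reflexive space}

For subspaces, translation invariance replaces the Fej\'er inequality.
This allows us to work near any admissible norm of any super-reflexive space, and to obtain a stronger kind of divergence.
For a closed subspace $S$, the projection $P_S$ in an admissible norm is continuous and satisfies
\begin{equation}\label{equiv}
P_S(tx+s)=tP_S(x)+s\qquad(x\in X,\ t\in\R,\ s\in S).
\end{equation}
In the next two lemmas, $A$ and $B$ are closed subspaces with nonclosed sum, $\|\cdot\|$ is an admissible norm, distances refer to this norm, and $a_k$, $b_k$ satisfy \eqref{akbk}.
The \emph{length} of a sequence of alternating projections is $\sum_nd_n$.

\begin{lemma}\label{length}
The initial points of sequences of infinite length are dense in $A$.
\end{lemma}

\begin{proof}
For $M>0$, the initial points giving length greater than $M$ form an open subset of $A$.
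By Baire's theorem, it suffices to prove that each of these sets is dense.

For $i\ge1$, the midpoint of $x_{i-1}$ and $x_{i+1}$ lies in $S_{i+1}$.
So, for $\theta\in(0,1)$, either $\|x_{i-1}-x_{i+1}\|\le\theta d_i$ or $d_{i+1}\le(1-\omega(\theta))d_i$.
In both cases
\[
\|x_{i-1}-x_{i+1}\|\le\theta d_i+2(d_i-d_{i+1})/\omega(\theta).
\]
A sequence of length at most $M$ converges to a point of $C$.
Summing over $i=n+1,n+3,\ldots$, we see that it satisfies
\begin{equation}\label{short}
d(x_n,C)\le\theta M+2d_{n+1}/\omega(\theta)\qquad(n\ge0).
\end{equation}

Suppose that all initial points in $A$ within distance $2t>0$ of some $x_0\in A$ give length at most $M$.
Let $\{x_n^k\}$ start at $x_0+ta_k$.
By \eqref{akbk}, \eqref{equiv} and induction on $n$, we have $x_n^k-x_n-ta_k\to0$ as $k\to\infty$, for each $n$.
Applying \eqref{short} to $\{x_n^k\}$ and letting $k\to\infty$, we get
\[
t-d(x_n,C)\le\theta M+2d_{n+1}/\omega(\theta).
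\]
Letting $n\to\infty$ and then $\theta\to0$ gives $t\le0$, a contradiction.
\end{proof}

\begin{lemma}[Realizing a drift]\label{drift}
Suppose the sequence starting at $x_0$ has infinite length.
Then, for every $R>0$, there are admissible norms arbitrarily close to $\|\cdot\|$ in which the sequence starting at $x_0$ contains a point $x$ with $d(x,C)>R$.
\end{lemma}

\begin{proof}
We may assume that $d(x_n,C)\le R$ for all $n$.
All the $d_n$ are positive, and they decrease strictly by Lemma~\ref{decr}.
Put $y_n:=(x_{n-1}-x_n)/d_n$.
The functional $u_n$ vanishes on $S_n$, and $\ang{u_n,y_n}=1$.

We first show that $y_i\ne\pm y_n$ for $i>n$.
Suppose otherwise.
If $i-n$ is odd, then $u_n=\pm u_i$ vanishes on both subspaces, which contradicts $y_n\in A+B$.
Let $i-n$ be even.
By \eqref{equiv},
\[
x_r-x_{r+1}=-(I-P_{S_{r+1}})(x_{r-1}-x_r)\qquad(r\ge1),
\]
and these maps are homogeneous.
Hence $d_{i+r}=(d_i/d_n)d_{n+r}$ for all $r\ge0$.
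As $d_i<d_n$, the length is finite, again a contradiction.
By strict convexity, we conclude that
\begin{equation}\label{sep}
|\ang{u_n,y_i}|<1\qquad(i\ne n).
\end{equation}

Fix a small $t>0$, put $s_n:=t(d_1+\dots+d_n)$ and $s_0:=0$, and choose an even $m$ with $s_m>2R$.
For a large $k$ and $0\le n\le m$, define
\[
x_n':=\begin{cases}x_n+s_na_k&\text{if $n$ is even,}\\ x_n+s_nb_k&\text{if $n$ is odd.}\end{cases}
\]
Then $x_0'=x_0$, $x_n'\in S_n$ and $d(x_m',C)\ge s_m-R>R$.
For $1\le n\le m$, let
\[
w_n:=(1+t)\frac{x'_{n-1}-x_n'}{d_n}=(1+t)(y_n-ta_k)+o(1)\qquad(k\to\infty).
\]
Each $u_n$ vanishes at $a_k$ or at $b_k$, so $\ang{u_n,a_k}\to0$.
By \eqref{sep}, we can fix $k$ so large that, for all $n,i\in\{1,\ldots,m\}$ with $i\ne n$,
\begin{equation}\label{expose}
\|w_n\|\le(1+t)(1+3t),\qquad
\ang{u_n,w_n}>1,\qquad\ang{u_n,w_n}>|\ang{u_n,w_i}|.
\end{equation}

Let $\|\cdot\|'$ be the norm whose unit ball $W$ is the convex hull of the closed unit ball of $\|\cdot\|$ and the points $\pm w_1,\ldots,\pm w_m$.
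Then $\|\cdot\|'\le\|\cdot\|\le(1+t)(1+3t)\|\cdot\|'$.
By \eqref{expose}, $u_n$ attains its maximum over $W$ at $w_n$, and every maximizing sequence in $W$ converges to $w_n$.
The functional $u_n$ is constant on $x'_{n-1}-S_n$, and this set contains the positive multiple $x'_{n-1}-x_n'$ of $w_n$.
Hence $x_n'$ minimizes $\|x'_{n-1}-\cdot\|'$ over $S_n$, and every minimizing sequence converges to $x_n'$.

By Lemma~\ref{dense}, there are admissible norms $\|\cdot\|_\nu$, $\nu\in\N$, converging to $\|\cdot\|'$.
Let $\{x_n^\nu\}$ be their sequences starting at $x_0$.
If $x_{n-1}^\nu\to x'_{n-1}$ as $\nu\to\infty$, then the inequality $\|x^\nu_{n-1}-x^\nu_n\|_\nu\le\|x^\nu_{n-1}-x_n'\|_\nu$ shows that $\{x_n^\nu\}_\nu$ is a minimizing sequence as above.
So $x_n^\nu\to x_n'$.
By induction, $d(x_m^\nu,C)>R$ for large $\nu$.
Since $t$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}[Dichotomy for subspaces]\label{T3}
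Let $A$ and $B$ be closed subspaces of a super-reflexive Banach space, and let $C=A\cap B$.
\begin{enumerate}
\item[(i)] If $A+B$ is closed, then in every admissible norm every sequence of alternating projections converges $R$-linearly to a point of $C$.
\item[(ii)] If $A+B$ is not closed, then the pairs $(\|\cdot\|,x_0)$ for which the sequence of alternating projections satisfies $\sup_nd(x_n,C)=\infty$ form a dense $G_\de$ subset of $\mathcal N\times A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) is Proposition~\ref{suff}(iii).
For (ii), measure the distance to $C$ in one fixed equivalent norm.
For $R\in\N$, let $G_R\subset\mathcal N\times A$ be the set of pairs for which $d(x_n,C)>R$ for some $n$.
It is open by Lemma~\ref{stab}.
It is dense by Lemmas~\ref{length} and \ref{drift}, since the bound in the latter is arbitrary.
By Lemma~\ref{dense}, $\mathcal N\times A$ is nonempty and completely metrizable.
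Hence $\bigcap_RG_R$ is a dense $G_\de$ set.
\end{proof}

\begin{remark}
1. In a Hilbert space, Theorem~\ref{T3} determines exactly when von Neumann's theorem is stable under renorming.
A given pair of closed subspaces has convergent alternating projections, or even bounded ones, in all admissible norms near the Hilbert norm if and only if its sum is closed.

2. The norms in Theorems~\ref{T1}, \ref{T2} and \ref{T3}(ii) depend on the sets.
No divergence is asserted for a norm prescribed in advance.

3. The proof of Theorem~\ref{T1} uses the Hilbert structure through Lemma~\ref{comp}.
We do not know whether that theorem extends to convex sets in every super-reflexive space.
\end{remark}

\end{document}
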